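# Inter-Event Time versus Controller Degree for Discrete-Time Rational Systems with One Unstable Mode per Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long a discrete-time rational plant can be left without transmissions, given the complexity of its control law and the size of its region of attraction. The plant is noise-free, has a zero-order hold, and operates near a saddle. It has as many unstable modes as inputs and an invertible input matrix on those modes, and it satisfies an algebraic condition that holds generically. Consider all triggering mechanisms and all laws that switch among $J$ rational maps of degree at most $d$. The best minimum inter-event time on a ball of small radius $r$ is shown to be of order $d\ln(J/r)$, uniformly in $d$, $J$ and $r$. Periodic transmissions attain this order. On a fixed region, a difference-algebraic representation of the controller must therefore grow at least linearly with the inter-event time. For one input, a fixed finite-dimensional space of laws and bounded overshoot, the optimum is found up to an additive constant. For almost every single-input polynomial plant with such a saddle, a controllable linearization and a constant input matrix, the upper bound extends to typical initial states, up to a factor $\ln\ln d$.

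## 1. Introduction

Event-triggered control (ETC) saves network resources by updating the input only when an event-triggering mechanism (ETM) requests it (Tabuada, 2007). Between events, a zero-order hold keeps the input constant. The ETM may be static, or it may carry an internal variable that postpones events (Girard, 2015). In both cases, the minimum inter-event time determines the peak load that the loop can put on the network.

For rational plants, a difference-algebraic representation (DAR) collects the nonlinear terms in an auxiliary vector and leads to linear matrix inequalities (Oliveira et al., 2013). Its continuous-time counterpart was used for ETC co-design by Moreira et al. (2020). A library of nonlinearities also enters the data-based triggers of Chen et al. (2025).

Casas et al. (2026) place the vector of nonlinearities in both the control law and a dynamic ETM. They compute a Pareto front between the size of the region of attraction and a surrogate for the number of events. In their example, the richer control law gives a larger region. Their conditions are only sufficient, so they do not reveal whether this trade-off is intrinsic, how much the nonlinearities in the law can buy, or whether a better ETM could replace them.

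Known limitations concern other resources. Khojasteh et al. (2020) bound information rates in ETC, Gleizer and Mazo (2021) compute the sampling performance of a given linear design, and Zhao et al. (2026) bound the degree of Lyapunov certificates. No earlier result appears to bound the inter-event time of every ETM in terms of the degree of the state feedback.

For noise-free plants near a saddle with one unstable mode per input (Assumption 1), this paper establishes the following: (I) under a generic algebraic condition (Assumption 2), no ETM guarantees more than $Cd\ln(J/r)$ steps between events on a ball of small radius $r$, if the law has $J$ rational branches of degree at most $d$; (II) a piecewise polynomial law with periodic transmissions attains this order; (III) for one input, a fixed finite-dimensional space of laws and bounded overshoot, the exact slope of the Pareto front is given by an integer order of contact; (IV) for almost every single-input polynomial plant with a controllable linearization and a constant input matrix, nearly the same upper bound holds at typical initial states.

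The starting point is that a long silence forces the input to place the state almost exactly on the stable manifold of some equilibrium. Steering onto a stable manifold is the idea of Ott et al. (1990), and Lemma 1 adapts the classical boundary-value method for saddles (Shilnikov et al., 1998). The main new step is to extract from this requirement a branched algebraic function, given by the stable eigenspace along the curve of equilibria. That branching prevents very fast rational approximation goes back to Gonchar (1972). The plurisubharmonic determinants used for (IV) are in the spirit of Sadullaev (1984).

Section 2 formulates the problem. Section 3 contains the results and their proofs. Section 4 applies them to the example of Casas et al. (2026), and Section 5 concludes.

**Notation.** $\mathcal B_r$ is the closed real ball of radius $r$ centered at the origin, and $\|\cdot\|$ is the induced matrix norm. The positive constants $c$ and $C$ may change from line to line. They never depend on $N$, $d$, $J$ or $r$. The order of an analytic function is the lowest degree in its Taylor series at the origin.

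## 2. Problem formulation

Consider the plant
$$x_{k+1}=F(x_k,u_k)=f(x_k)+g(x_k)u_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$
where $m<n$, the maps $f$ and $g$ are rational and well defined near the origin, and $f(0)=0$. Let $A=Df(0)$ and $B=g(0)$.

An ETM is any rule that generates transmission instants $0=k_0<k_1<\cdots$, finitely or infinitely many. It may use the model and unlimited memory. The input is
$$u_k=\kappa(x_{k_j}),\qquad k_j\le k<k_{j+1}.$$

The law $\kappa$ has *type* $(d,J)$, with $d,J\ge1$, if at each state it equals one of $J$ fixed rational maps, called branches. The components of a branch are quotients of polynomials of degree at most $d$, with denominators that are nonzero where the branch is used. The selection of the branch is arbitrary. The class of these laws is denoted by $\mathcal K_{d,J}$.

**Remark 1.** The DAR law of Casas et al. (2026) is defined by
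$$u=K(x)x+L(x)\pi,\qquad 0=\Omega_1(x)x+\Omega_2(x)\pi+\Omega_3(x)u. \tag{2}$$
Here $\pi\in\mathbb R^p$ is the vector of nonlinearities, the $\Omega_i$ are affine, and $K$ and $L$ are multi-affine in $n_\alpha$ affine scheduling variables. If (2) determines $(\pi,u)$ uniquely, Cramer's rule shows that the law has type $(p+mn_\alpha+1,\,1)$.

**Assumption 1.** In suitable linear coordinates $x=(y,z)\in\mathbb R^m\times\mathbb R^{n-m}$,
$$A=\operatorname{diag}(A_u,A_s),\qquad B=\begin{bmatrix}B_u\\ B_s\end{bmatrix},$$
where the eigenvalues of $A_u$ lie strictly outside the unit circle, those of $A_s$ lie strictly inside, and $B_u$ is invertible.

For $m=1$, this describes a stabilizable saddle with one unstable eigenvalue. Choose Euclidean norms on $y$ and $z$, and a number $\tau_s>0$, such that
$$\tau:=\|A_u^{-1}\|<1,\qquad \|A_s\|\le\tau_s<1.$$
Set $|x|=\max(|y|,|z|)$, also for complex vectors. Another choice of norm only changes the constants in the theorems.

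Fix a nonzero $v\in\mathbb R^m$. Since $I-A$ is invertible, for small $s$ the constant input $sv$ has a unique equilibrium $\bar x(s)$ near the origin. It is an analytic and algebraic function of $s$. Define
$$A(s)=\partial_xF(\bar x(s),sv),\qquad B(s)=g(\bar x(s)),\qquad \mathbb F=\mathbb C(s,\bar x(s)).$$
Let $\chi_u(\lambda;s)$ be the monic factor of $\det(\lambda I-A(s))$ that carries the $m$ unstable eigenvalues.

**Assumption 2.** For some $v$, at least one coefficient of $\chi_u$ does not belong to the field $\mathbb F$.

For $m=1$, this says that the unstable eigenvalue is not a rational function of the operating point. Proposition 1 shows that the assumption is generic.

Given an overshoot bound $M$, the design specification is
$$k_{j+1}-k_j\ge N,\qquad |x_k|\le M|x_0|,\qquad x_k\to0, \tag{3}$$
for all $j$, all $k$ and all $x_0\in\mathcal B_r$. For a class $\mathcal K$ of laws, let $N^*(\mathcal K,r)$ be the supremum of the integers $N$ for which some $\kappa\in\mathcal K$ and some ETM satisfy (3). The problem is to determine $N^*$, which is the true Pareto front between inter-event time and region of attraction.

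## 3. Main results

This section first identifies the function that every successful law must approximate. It then bounds the inter-event time and gives a design of the same order. The last two subsections refine these results for single-input plants.

### 3.1 The parking law

An *$N$-segment* is a real or complex trajectory $x_0,\dots,x_N$ of (1) under a constant input.

**Lemma 1.** *Under Assumption 1, there exist $C_0\ge1$ and $\rho_0>0$, with $\beta:=\tau+C_0\rho_0<1$, such that the following hold for all $N\ge1$.*

*(a) On the complex ball $|x|<R_0:=\rho_0/C_0$ there is a holomorphic map $U_N$, real for real $x$, such that the $N$-segment from $x_0=x$ with input $U_N(x)$ satisfies*
$$y_N=0,\qquad |U_N(x)|,\ |x_k|\le C_0|x|,\qquad |z_N|\le\tau_s|z_0|+C_0|y_0|+C_0|x|^2 .$$

*(b) If two $N$-segments with inputs $u$ and $u'$ have the same initial state and stay in the ball of radius $\rho\le\rho_0$, then*
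$$|u-u'|\le C_0(\tau+C_0\rho)^N|y_N-y_N'|.$$

**Proof.** Write $F=Ax+Bu+\Phi(x,u)$, where $\Phi$ has order at least two, and put $(\Phi_j^y,\Phi_j^z)=\Phi(x_j,u)$. The equations of an $N$-segment are equivalent to
$$
\begin{aligned}
y_k&=A_u^{k-N}y_N-\sum_{j=k}^{N-1}A_u^{k-j-1}(B_uu+\Phi_j^y),\\
z_k&=A_s^kz_0+\sum_{j=0}^{k-1}A_s^{k-j-1}(B_su+\Phi_j^z).
\end{aligned}\tag{4}
$$
For $k=0$, the first equation reads
$$S_Nu=-y_0+A_u^{-N}y_N-\sum_{j=0}^{N-1}A_u^{-j-1}\Phi_j^y, \tag{5}$$
where $S_N=(A_u-I)^{-1}(I-A_u^{-N})B_u$. The inverse of $S_N$ is bounded uniformly in $N$.

(a) Prescribe $x_0=x$ and $y_N=0$. Given the $\Phi_j$, equations (5) and (4) determine $u$ and the states. All of them are bounded by $C(|x|+\max_j|\Phi_j|)$. On a ball of radius $\rho$, the Lipschitz constant of $\Phi$ is $O(\rho)$. Hence, for small $|x|$, these equations define a contraction on the ball of radius $2C|x|$ in the supremum norm, uniformly in $N$.

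The fixed point is a uniform limit of holomorphic iterates, which are real for real $x$. Equation (5) gives $|u|\le C|y_0|+C|x|^2$, and (4) then gives the bound on $z_N$.

(b) Since $g$ has full column rank near the origin, $|u|,|u'|\le C\rho$. Let $\delta$ denote differences between the two segments. Put $\beta_\rho=\tau+C_0\rho$ and
$$E=\max\Big(\beta_\rho^{-N}|\delta u|,\ \max_k\beta_\rho^{k-N}|\delta x_k|\Big).$$
Provided $\beta_\rho<1$, one has $|\delta\Phi_j|\le C\rho\beta_\rho^{N-j}E$. Insert this bound first in (5) and then in (4), and sum the geometric series. The result is
$$E\le C|\delta y_N|+\frac{C\rho}{\beta_\rho-\tau}E=C|\delta y_N|+\frac{C}{C_0}E,$$
with $C$ independent of $C_0$. Take $C_0\ge2C$, large enough also for (a), and then take $\rho_0$ small. This gives $E\le C_0|\delta y_N|$. ∎

Apply (b) to the first $N$ steps of the segments generated by $U_N$ and $U_{N'}$, for $N'>N$. It follows that $U_N$ converges uniformly to a holomorphic map $u^*$, called the *parking law*. Holding $u^*(x)$ forever keeps the state in the ball of radius $C_0|x|$.

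Suppose that $|x|<R_0$, that $C_0|x|\le\rho\le\rho_0$, and that the $N$-segment from $x$ with input $u$ stays in the ball of radius $\rho$. Then (b) gives
$$|u-u^*(x)|\le2C_0\rho\,(\tau+C_0\rho)^N. \tag{6}$$
In particular,
$$|U_N(x)-u^*(x)|\le C|x|(\tau+C|x|)^N. \tag{7}$$

The parking law need not be algebraic. The next lemma shows that its derivative along the equilibria is.

**Lemma 2.** *Under Assumption 1, the entries of $G(s)=Du^*(\bar x(s))$ are algebraic over $\mathbb F$, and*
$$\chi_u(\lambda;s)=\det\big(\lambda I-I+G(s)B(s)\big). \tag{8}$$
*If Assumption 2 also holds, some entry $w=G_{il}$ does not belong to $\mathbb F$.*

**Proof.** Letting $N\to\infty$ in (6) shows that $u^*(x)$ is the only input whose held trajectory stays near the origin. Hence, for small $s$ and $x$,
$$u^*(\bar x(s))=sv,\qquad u^*(F(x,u^*(x)))=u^*(x).$$
Differentiate the second identity at $\bar x(s)$ and omit the argument $s$. This gives
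$$GA=(I-GB)G. \tag{9}$$
By (5), $G(0)=[-B_u^{-1}(A_u-I)\ \ \ 0]$. Thus $G$ has rank $m$ for small $s$, and (9) shows that the characteristic polynomial of $I-GB$ divides that of $A$. At $s=0$ one has $I-GB=B_u^{-1}A_uB_u$. Continuity gives (8), and shows that $GB$ is invertible.

From (9) and the Cayley–Hamilton theorem,
$$G\chi_u(A)=0,\qquad G(I-A)^{-1}B=I.$$
The matrix $\chi_u(A)$ has rank $n-m$, so its range is $\ker G$. The range of $(I-A)^{-1}B$ is a complement of $\ker G$. Hence $G$ is the unique solution of these linear equations, whose coefficients are algebraic over $\mathbb F$. The last claim follows from (8). ∎

**Proposition 1.** *Let (1) satisfy Assumption 1. For almost every polynomial map $\varphi$ with terms of degrees two and three, the plant with $f$ replaced by $f+\varphi$ satisfies Assumptions 1 and 2.*

**Proof.** The linearization is unchanged. Fix $v\ne0$, and let $\theta$ be the coefficient vector of $\varphi$. The Taylor coefficients in $s$ of $\bar x$ and of $\chi_u$ are polynomials in $\theta$.

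Let $\mathcal M_D$ be the span of the monomials of degree at most $D$ in $(s,\bar x(s))$. A coefficient $\gamma$ of $\chi_u$ lies in $\mathbb F$ exactly when
$$\dim(\mathcal M_D+\gamma\mathcal M_D)<2\dim\mathcal M_D\quad\text{for some }D.$$
These dimensions are ranks of matrices with entries polynomial in $\theta$. Outside a null set, all of them equal the corresponding ranks over $\mathbb C(\theta)$. If Assumption 2 failed at such a $\theta$, then $\det(\lambda I-A(s))$ would be reducible over $\mathbb C(\theta,s,\bar x)$.

This is the function field of the variety
$$\{(\theta,s,x):x\ne0,\ F(x,sv)+\varphi(x)=x\}.$$
Indeed, the variety is an affine bundle over a Zariski open set of pairs $(s,x)$. It is therefore irreducible, and the local equilibria with $s\neq0$ fill an open piece of it.

For $x\ne0$, the linear map $\theta\mapsto(\varphi(x),D\varphi(x))$ is onto. To see this, multiply arbitrary affine maps by the square of a linear form that is nonzero at $x$. Hence the function field is purely transcendental, with the $n^2$ entries of the Jacobian among its free generators. The characteristic polynomial of a matrix of indeterminates is irreducible over such a field, which is a contradiction. ∎

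### 3.2 Upper bound for every ETM

The following lemma quantifies how well the function $w$ of Lemma 2 can be approximated.

**Lemma 3.** *Under Assumptions 1 and 2, there exist $s_0\in(0,1/2]$ and $C$ with the following property. Let $\psi\in\mathbb F$ be a quotient of polynomials of degree at most $D$ in $(s,\bar x(s))$, where $D\ge1$. If $|w-\psi|\le\varepsilon$ on a subset of $[-s_0,s_0]$ of measure $\mu>0$, then*
$$\ln(1/\varepsilon)\le CD\ln(2/\mu).$$

**Proof.** Let $\mathcal C$ and $\mathcal Y$ be the compact Riemann surfaces of the fields $\mathbb F$ and $\mathbb F(w)$. The expansions at $s=0$ define a point of $\mathcal Y$ at which $s$ is a local coordinate. For small $s_0$, the interval $[-s_0,s_0]$ is thus a smooth embedded arc of $\mathcal Y$.

Since $w\notin\mathbb F$, the covering $\mathcal Y\to\mathcal C$ has degree at least two, and $w$ separates the points of a generic fiber. Hence there are two smooth embedded arcs $I_1,I_2:[0,1]\to\mathcal Y$, with the same projection to $\mathcal C$, such that
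$$|w(I_1(t))-w(I_2(t))|\ge2c_0>0 .$$
The function $\psi$ takes the same values on both arcs. Therefore $h=w-\psi$ satisfies $|h|\ge c_0$ on at least half of one of them.

A polynomial of degree at most $D$ in $(s,\bar x)$ has at most $CD$ poles on $\mathcal Y$, and as many zeros. So $h$ has at most $CD$ zeros and at most $CD$ poles, counted with multiplicity.

Fix a smooth metric on $\mathcal Y$. There is a Green function $\mathcal G$ (Lang, 1988, Ch. II) such that $\mathcal G-\ln\operatorname{dist}$ is bounded and, for every nonzero meromorphic $h$,
$$\ln|h|=c_h+\sum_{\text{zeros }P}\mathcal G(\cdot,P)-\sum_{\text{poles }P}\mathcal G(\cdot,P)$$
with a constant $c_h$.

Consider a subset of parameter measure $\mu$ in any of the three fixed arcs. The mean of $\mathcal G(\cdot,P)$ over it lies in $[\ln\mu-C,\,C]$, uniformly in $P$. The mean of $\ln|h|$ over it therefore differs from $c_h$ by at most $CD\ln(2/\mu)$. Comparing the set where $|h|\le\varepsilon$ with the set where $|h|\ge c_0$ gives $\ln c_0-\ln\varepsilon\le CD\ln(2/\mu)$. ∎

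**Theorem 1.** *Under Assumptions 1 and 2, there exist $r_0,C>0$ such that the following holds for all $d,J\ge1$ and $r\le r_0$. Suppose that a law of type $(d,J)$, with any ETM, keeps every trajectory from $\mathcal B_r$ inside $\mathcal B_{\rho_0}$ and has inter-event times of at least $N$ along all of them. Then*
$$N\le C\,d\ln(J/r).$$

**Proof.** The first input is held for at least $N$ steps. By (6),
$$|\kappa(x)-u^*(x)|\le C\beta^N,\qquad x\in\mathcal B_r. \tag{10}$$
This does not control the derivative of $\kappa$, since its denominators may be arbitrarily small. A finite difference is used instead.

Let $w=G_{il}$ be as in Lemma 2, and let $e_l$ be the $l$-th coordinate vector. Put
$$\xi=c_1r\beta^{N/2},\qquad x(s)=\bar x(s)+\xi e_l .$$
For a small constant $c_1>0$, one has $x(s)\in\mathcal B_r$ whenever $|s|\le c_1r$. Taylor's formula gives $u_i^*(x(s))=sv_i+\xi w(s)+O(\xi^2)$. With (10), this yields
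$$\left|w(s)-\frac{\kappa_i(x(s))-sv_i}{\xi}\right|\le C\Big(\frac{\beta^N}{\xi}+\xi\Big)\le\frac{C\beta^{N/2}}{r}. \tag{11}$$

Some branch of $\kappa$ is used on a set of parameters $s$ of outer measure at least $2c_1r/J$. Because $\xi$ is a constant, this branch turns the fraction in (11) into a quotient $\psi$ of polynomials of degree at most $d+1$ in $(s,\bar x(s))$. The set on which $\psi$ satisfies (11) is measurable and has measure at least $2c_1r/J$. Lemma 3 gives
$$\frac N2\ln\frac1\beta-\ln\frac Cr\le C(d+1)\ln\frac{J}{c_1r}.$$
For $r\le1/2$, this is the stated bound. ∎

**Remark 2.** Only the first input was used. The theorem therefore covers dynamic and time-varying controllers whose first input is a law of type $(d,J)$ in $x_0$. No bound on the coefficients of the law is required. Also, $\mathcal B_{\rho_0}$ may be replaced by any domain for which (10) holds with some $\beta<1$.

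### 3.3 Co-design attaining the bound

Let $\Lambda=\|A\|>1$. The next lemma gives an accuracy that is sufficient for (3).

**Lemma 4.** *Under Assumption 1, there exist $\varepsilon_0,r_1,C_1>0$ and $M_0\ge C_0$ with the following property. If $r\le r_1$ and*
$$|\kappa(x)-U_N(x)|\le\varepsilon_0(\Lambda+C_1r)^{-N}|x|,\qquad x\in\mathcal B_{M_0r}, \tag{12}$$
*then $\kappa$ with the instants $k_j=jN$ satisfies (3) for $M=M_0$.*

**Proof.** Put $\omega=C_0/\tau_s$, $V(x)=\omega|y|+|z|$ and $M_0=(C_0+1)(\omega+1)$. Then $|x|\le V(x)\le(\omega+1)|x|$.

For $x\in\mathcal B_{M_0r}$, compare the segments with inputs $\kappa(x)$ and $U_N(x)$. As long as their difference is at most $|x|$, it satisfies
$$|\delta x_{k+1}|\le(\Lambda+C_1r)|\delta x_k|+C|\delta u|$$
for a suitable $C_1$. By (12) and induction, $|\delta x_k|\le C\varepsilon_0|x|\le|x|$ for all $k\le N$, if $\varepsilon_0$ is small.

Lemma 1(a) now shows that the segment with input $\kappa(x)$ satisfies $|x_k|\le(C_0+1)|x|$ and
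$$V(x_N)\le\tau_sV(x)+C_0|x|^2+C\varepsilon_0|x|\le\tfrac12(1+\tau_s)V(x),$$
for small $\varepsilon_0$ and $r_1$. Thus $V$ decreases geometrically along the transmitted states, which remain in $\mathcal B_{(\omega+1)|x_0|}$. This proves (3). ∎

**Theorem 2.** *Under Assumption 1, there exist $r_0,c>0$ such that the following holds for all $d,J\ge1$ and $r\le r_0$. For each integer $N$ with*
$$1\le N\le c\,d\ln(J/r),$$
*a piecewise polynomial law of type $(d,J)$, transmitted every $N$ steps, satisfies (3) with $M=M_0$. For $J=1$, the law is a polynomial.*

**Proof.** Let $j$ be the largest odd integer with $j^n\le J$, so that $j\ge J^{1/n}/3$. Take a centered cube of side $Cr$ containing $\mathcal B_{M_0r}$, and divide it into $j^n$ equal cells. On each cell, let $\kappa$ be the Taylor polynomial of degree $d$ of $U_N$ at the center $x_c$ of the cell.

The maps $U_N$ are uniformly bounded on a fixed complex ball. Cauchy's estimates on complex lines give
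$$|\kappa(x)-U_N(x)|\le C(C|x-x_c|)^{d+1}.$$
The origin is a cell center, so $|x-x_c|\le C\min(rJ^{-1/n},|x|)$. The error is therefore at most $(CrJ^{-1/n})^d|x|$. For small $r_0$, it is at most $\varepsilon_0(r/J)^{d/(2n)}|x|$. Hence (12) holds whenever
$$N\ln(\Lambda+1)\le\frac d{2n}\ln\frac Jr. \qquad ∎$$

**Corollary 1.** *Let Assumptions 1 and 2 hold, and fix $M\ge M_0$. There exist $r_0,c,C>0$ such that, for all $d,J\ge1$ and $r\le r_0$,*
$$c\,d\ln(J/r)\ \le\ N^*(\mathcal K_{d,J},r)\ \le\ C\,d\ln(J/r).$$
*In particular, a well-posed DAR law (2) that meets (3) has*
$$p+mn_\alpha+1\ge \frac{N}{C\ln(1/r)}.$$
*For $n=2$, it suffices to append $O(1+N/\ln(1/r))$ entries to $\pi$ and to use constant gains.*

**Proof.** Take $r_0$ so small that $Mr_0\le\rho_0$ and the range of $N$ in Theorem 2 is nonempty. The first two claims follow from Theorems 1 and 2 and Remark 1.

For $n=2$, write the polynomial law as $\sum_{j=0}^dc_j(y)z^j$, with $c_0(0)=0$. Append to $\pi$ the powers $y^2,\dots,y^d$ and the Horner terms $h_j=z(c_j(y)+h_{j+1})$, for $j=d,\dots,1$, with $h_{d+1}=0$. These $2d-1$ entries obey triangular equations of the form in (2), and $\kappa=c_0(y)+h_1$. ∎

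On a fixed region, the attainable inter-event time thus grows linearly with the degree, but only logarithmically with the number of branches. Replacing periodic transmissions by any ETM gains at most a constant factor.

**Remark 3.** Assumption 2 cannot be replaced by the condition that $u^*$ is not rational. Consider
$$y_{k+1}=2y_k+\phi(z_k)+u_k,\qquad z_{k+1}=z_k/2,\qquad \phi(z)=z^2/(1-z).$$
Here $U_N=-(1-2^{-N})^{-1}(y+H_N(z))$, with $H_N(z)=\sum_{j<N}2^{-j-1}\phi(2^{-j}z)$, so $u^*$ has infinitely many poles.

Let $Q(z)=\prod_{j<d}(1-2^{-j}z)$. Then $QH_N$ is holomorphic for $|z|<2^d$, and it is at most $2^{d^2/2+Cd}$ on the circle $|z|=3\cdot2^{d-2}$. Its Taylor polynomial $P$ of degree $d$ therefore satisfies
$$|H_N-P/Q|\le2^{-d^2/2+Cd}|z|,\qquad |z|\le1/2.$$
By Lemma 4, laws of degree $d+1$ achieve $N\ge cd^2$ on a fixed ball for large $d$.

**Remark 4.** For one input and a hyperbolic equilibrium with stabilizable linearization, Assumption 1 describes the only case in which the trade-off is unbounded. With no unstable mode, the zero input meets (3) for large $M$ and small $r$. With two or more, apply to (5) a unit functional that annihilates the column $S_N$. For a suitable $x_0\in\mathcal B_r$, this gives $r\le\tau^NMr+C(Mr)^2$. Hence $N\le\ln(2M)/\ln(1/\tau)$ for small $r$, whatever the law.

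### 3.4 Exact Pareto slope for a fixed representation

For a fixed DAR with $\Omega_3=0$, the laws (2) form a finite-dimensional vector space. With one input, the constant in the trade-off can then be identified.

**Theorem 3.** *Let Assumption 1 hold with $m=1$ and unstable eigenvalue $a$, and fix $M\ge M_0$. Let $\mathcal K$ be a finite-dimensional vector space of real-analytic functions near the origin that contains the linear functions but not $u^*$. Let $\nu$ be the largest order of $u^*-\kappa$ over $\kappa\in\mathcal K$. Then $2\le\nu<\infty$ and*
$$N^*(\mathcal K,r)=\frac{\nu-1}{\ln|a|}\,\ln\frac1r+O(1)\qquad\text{as }r\to0.$$

**Proof.** Here $\tau=1/|a|$ and $\Lambda=|a|$. Filter the space $\mathcal K+\mathbb Ru^*$ by order. The subspaces of the filtration decrease to $\{0\}$, so they reach it after finitely many steps. Thus $\nu<\infty$. Also $\nu\ge2$, because $\mathcal K$ contains the linear functions.

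*Upper bound.* Choose a basis $h_i$ adapted to the filtration. Its lowest homogeneous parts, of degrees $o_i$, are linearly independent. The functions $r^{-o_i}h_i(r\,\cdot)$ converge to them as $r\to0$. So, for small $r$,
$$\sup_{\mathcal B_r}\Big|\sum_it_ih_i\Big|\ge c\max_i|t_i|r^{o_i}.$$
Let $\gamma_i$ be the coefficient of $u^*$ in $h_i$. If $\gamma_i\ne0$, then $o_i\le\nu$. An expansion $u^*-\kappa=\sum_it_ih_i$ has $\sum_it_i\gamma_i=1$. Therefore
$$\sup_{\mathcal B_r}|u^*-\kappa|\ge cr^\nu\qquad\text{for all }\kappa\in\mathcal K.$$
On the other hand, (3) and (6) with $\rho=Mr$ bound this supremum by $Cr(|a|^{-1}+Cr)^N$. Hence $N(\ln|a|-Cr)\le(\nu-1)\ln(1/r)+C$. This proves the upper bound, since $r\ln(1/r)$ is bounded.

*Lower bound.* Let $\kappa^\circ\in\mathcal K$ attain the order $\nu$. For a constant $N_0$, put
$$N=\Big\lfloor\frac{\nu-1}{\ln|a|}\ln\frac1r-N_0\Big\rfloor,\qquad\kappa(x)=\kappa^\circ(x)+D(U_N-u^*)(0)\,x .$$
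By (7), $|U_N-u^*|\le C|a|^{-N}/N$ on the complex ball of radius $1/N$. By Cauchy's estimates, the nonlinear part of $U_N-u^*$ is at most $CN|a|^{-N}|x|^2$ for $|x|\le1/(2N)$. Since $Nr\to0$, on $\mathcal B_{M_0r}$ one obtains
$$|\kappa(x)-U_N(x)|\le C|x|^\nu+CN|a|^{-N}|x|^2\le C\big(|a|^{-N_0}+Nr\big)|a|^{-N}|x|.$$
For large $N_0$ and small $r$, this implies (12). ∎

### 3.5 Typical initial states

The proof of Theorem 1 uses states close to the curve of equilibria. The next result shows that, for almost every polynomial plant, giving up those states helps very little. Let $\ell(d)=\ln\ln(d+15)$.

**Theorem 4.** *Let $m=1$ and $D\ge2$, and let $(A,B)$ be controllable and satisfy Assumption 1. For almost every polynomial map $\varphi$ with terms of degrees $2,\dots,D$, the plant $x_{k+1}=Ax_k+\varphi(x_k)+Bu_k$ admits constants $\rho,c,C>0$ with the following property. For every law $\kappa$ of type $(d,J)$ and every $N$, the states $x\in\mathcal B_\rho$ whose $N$-segment with input $\kappa(x)$ stays in $\mathcal B_\rho$ form a set of outer measure at most*
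$$CJ\exp\Big(-\frac{cN}{d\,\ell(d)}\Big).$$

In particular, if half of a small ball $\mathcal B_r$ can remain silent for $N$ steps, then $N\le Cd\,\ell(d)\ln(J/r)$.

The proof uses two known facts. The first is a standard consequence of Brudnyi (1999). The second is Gelfond's inequality (Bombieri and Gubler, 2006, Lemma 1.6.11).

**(F1)** Let $\Omega\subset\mathbb C^k$ be a domain that contains a compact set $E$ and a closed ball $\mathcal B$ of $\mathbb R^k$. There exist $c,C>0$ such that every plurisubharmonic $\psi\le0$ on $\Omega$ with $\max_E\psi\ge-1$ satisfies $\operatorname{vol}\{x\in\mathcal B:\psi(x)<-t\}\le Ce^{-ct}$ for all $t$.

**(F2)** Polynomials of degree at most $d$ in $n$ variables satisfy $\|qq'\|\ge C^{-d}\|q\|\|q'\|$ in the Euclidean norm of their coefficients, with $C$ depending only on $n$.

**Proof.** Let the coefficient vector $\theta$ of $\varphi$ range over a centered complex ball $\Theta$ of arbitrarily large radius. The proof of Lemma 1 is uniform and holomorphic in $\theta$. Hence there is a centered polydisc $\Delta$ such that $u^*_\theta(x)$ is holomorphic on $\Theta\times3\Delta$, with $|u^*_\theta|\le1$.

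In this proof, $\|\cdot\|$ is the norm of the Hardy space $H^2(\Delta)$. It is the coefficient norm in rescaled variables. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$, and let $n_d=\dim\mathcal P_d$.

For $q\in\mathcal P_d$, let $T_d(\theta)q$ be the component of $qu^*_\theta$ orthogonal to $\mathcal P_d$. The $n_d$ singular values of $T_d(\theta)$ are at most one. Let $\psi_d(\theta)\le0$ be the sum of their logarithms. This is the logarithm of the norm of the top exterior power of $T_d(\theta)$, which is holomorphic in $\theta$. Hence $\psi_d$ is plurisubharmonic.

*Step 1: one explicit plant.* Scale $y$ so that $B_u=1$, and write $A_u=a$. By controllability, $A_s$ has a complex left eigenvector $\zeta$, with eigenvalue $b$, such that $\zeta B_s=1$. Let $\theta_0$ correspond to $\varphi=((\zeta z)^2,0)$, and take $\Theta$ large enough to contain it.

Letting $N\to\infty$ in (5) shows that the graph of $u^*_{\theta_0}$ is given near the origin by
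$$y=Y(z,u):=-\frac u{a-1}-\sum_{k\ge0}a^{-k-1}\Big(b^k\zeta z+\frac{1-b^k}{1-b}u\Big)^2 .$$
This is a quadratic polynomial, and its coefficient of $u^2$ is
$$-\frac{a+b}{(a-1)(a-b)(a-b^2)}\ne0.$$
Thus the equation $Y(z,u')=Y(z,u)$ has a second solution $u'$, which is affine in $(z,u)$. Since $\partial_uY(0,0)\neq0$, one has $u'\ne u$ at the origin.

For $p,q\in\mathcal P_d$, the polynomial $H(z,u)=q(Y,z)u-p(Y,z)$ has degree at most $2d+1$. Near the origin, it equals $qu^*-p$ evaluated at $(Y,z)$. Its coefficients are therefore at most $C^d\|qu^*-p\|$. Moreover,
$$H(z,u)-H(z,u')=(u-u')\,q(Y,z),$$
and $(Y,z)$ covers a neighborhood of the origin. Hence $\|q\|\le C^d\|qu^*-p\|$. Every singular value of $T_d(\theta_0)$ is thus at least $C^{-d}$, and $\psi_d(\theta_0)\ge-Cd\,n_d$.

*Step 2: almost every plant.* Apply (F1) to $\psi_d/(Cd\,n_d)$ with $E=\{\theta_0\}$, $d=2^k$, and $t$ a large multiple of $\ln(k+2)$. The exceptional volumes are summable in $k$, and each $\psi_d$ is finite almost everywhere. By the Borel–Cantelli lemma, almost every real $\theta\in\frac12\Theta$ has a constant $C$ such that
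$$\psi_d(\theta)\ge-Cd\,\ell(d)\,n_d\qquad\text{for all powers of two }d. \tag{13}$$
Fix such a $\theta$.

*Step 3: individual approximants.* Let $d\geq1$ be arbitrary. Take $p,q\in\mathcal P_d$ with $\|q\|=1$, and put $h=qu^*-p$. Choose a power of two $d'\in[2d,4d)$. For $q'\in\mathcal P_d$, (F2) gives
$$\|T_{d'}(qq')\|\le\|q'h\|\le C^d\|h\|\,\|qq'\|.$$
Hence at least $n_d$ singular values of $T_{d'}$ are at most $C^d\|h\|$, so $\psi_{d'}\le n_d(\ln\|h\|+Cd)$. Since $n_{d'}\le4^nn_d$, (13) yields
$$\|h\|\ge e^{-Cd\,\ell(d)}. \tag{14}$$

*Step 4: volume.* Let $p/q$ be a branch of $\kappa$, normalized by $\|q\|=1$. Since $\|p\|\le1+\|h\|$, (14) gives
$$\sup_{3\Delta}|h|\le C^d(1+\|h\|)\le e^{C_2d\,\ell(d)}\|h\|$$
for a constant $C_2$. Also $\max_{\overline\Delta}|h|\ge\|h\|$. Thus (F1) applies on $3\Delta$, with $E=\overline\Delta$, to
$$\psi=\frac{\ln(|h|/\|h\|)}{C_2d\,\ell(d)}-1 .$$
Take $\rho<R_0$ with $\mathcal B_\rho\subset\Delta$. If the $N$-segment from $x$ with input $p(x)/q(x)$ stays in $\mathcal B_\rho$, then (6) gives $|h(x)|\le C^d\beta^N$. By (14), $\psi(x)\le C-cN/(d\,\ell(d))$. Now (F1) bounds the volume for this branch, and summing over the $J$ branches completes the proof. ∎

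## 4. Numerical results

All values in this section are obtained in closed form, without simulation. Consider the example of Casas et al. (2026), with $T=0.1$:
$$
\begin{aligned}
x_{(1)k+1}&=x_{(1)k}+Tx_{(2)k},\\
x_{(2)k+1}&=x_{(2)k}+T\big(x_{(1)k}+x_{(1)k}^3+2x_{(2)k}+8x_{(2)k}^3+u_k\big).
\end{aligned}
$$
Its equilibria are $x=(t,0)$ with $u=-t-t^3$. The eigenvalues of the Jacobian at these points are
$$1+T\big(1\pm\sqrt{2+3t^2}\big).$$
At the origin they are $a\approx1.2414$ and $0.9586$, and the linearization is controllable. The square root is not a rational function of $t$. Hence Assumptions 1 and 2 hold.

For this plant, Theorem 1 holds with any bounded domain in place of $\mathcal B_{\rho_0}$, including the original box $|x_{(i)}|\le2$. Indeed, take two segments from the same state with $\delta u>0$. Their difference is $(0,T\delta u)$ after one step. It then stays componentwise nonnegative, and the sum of its components grows at least by the factor $1+T$ at each step. This gives (10) with $\beta=1/(1+T)$.

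The plant is odd, so $u^*$ is odd. The equilibria and (8) give
$$u^*(t,0)=-t-t^3,\qquad\frac{\partial u^*}{\partial x_{(2)}}(t,0)=-1-\sqrt{2+3t^2}.$$
Thus the Taylor series of $u^*$ contains $x_{(1)}^3$, and it contains $x_{(1)}^{2j}x_{(2)}$ for every $j\ge0$.

Take the scheduling variables $x_{(1)},x_{(2)}$ and the vector $\pi=(x_{(1)}^2,x_{(2)}^2)$. The laws $K(x)x$ cannot produce $x_{(1)}^3$. The laws $K(x)x+L(x)\pi$ produce every cubic term and no quintic term. Theorem 3 then gives Table 1.

*Table 1. Slope of $N^*$ against $\ln(1/r)$ as $r\to0$, for fixed $M\ge M_0$.*

| Class of laws | $\nu$ | Slope $(\nu-1)/\ln a$ |
|---|---|---|
| Linear, $Kx$ | 3 | 9.25 |
| Gain-scheduled, $K(x)x$ | 3 | 9.25 |
| With nonlinearities, $K(x)x+L(x)\pi$ | 5 | 18.50 |
| Polynomials of degree at most $d$, $d$ odd | $d+2$ | $4.62\,(d+1)$ |

On small regions, gain scheduling alone does not improve the slope of a linear law, whereas including $\pi$ doubles it. Equivalently, the best radius for a given $N$ improves from order $a^{-N/2}$ to order $a^{-N/4}$. The advantage that Casas et al. (2026) observed between their two sufficient conditions thus has a counterpart that holds over all ETMs.

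## 5. Conclusion

For generic rational plants near a saddle with one unstable mode per input, the best minimum inter-event time was shown to be of order $d\ln(J/r)$. The limitation comes from the control law, and no static or dynamic ETM removes it. For one input and bounded overshoot, the slope of the Pareto front of a fixed space of laws was determined exactly. A nearly matching upper bound was proved at typical states of almost every single-input polynomial plant of the kind in Theorem 4.

The results assume an exact, noise-free model. They concern guaranteed inter-event times, and they do not bound long-run average rates when bursts of transmissions are allowed. The upper bound for plants with more inputs than unstable modes remains open, as does the removal of the factor $\ln\ln d$ from Theorem 4.
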